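# Score-Based Generative Models Detect Manifolds Through a Single Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Pidstrigach (2022) gave conditions under which a score-based generative model (SGM) samples from the data manifold even though its prior and its score are both wrong. We give a simpler proof, which uses only textbook stochastic calculus. The exact reverse SDE is a deterministic map from a starting point and a noise path to a trajectory, and both errors change only the law of the input to this map. The time reversal formula is proved rather than quoted, and the learned score need not be Lipschitz. One clause of the original theorem is false: uniform integrability of the Girsanov weights gives absolute continuity, but not equivalence. We give a counterexample and the exact condition for equivalence. That condition holds for bounded errors and under Novikov's condition, so the conclusions about memorization stand.

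## 1 Introduction

Score-based generative models (Sohl-Dickstein et al., 2015; Song et al., 2021) add noise to a target measure $\pi_0$ on $\mathbb R^d$ and learn to remove it. The target may be the data distribution, supported on a low-dimensional set, or the empirical measure of a training set. Noise is added by the *forward SDE*

$$dX_t=\beta(X_t)\,dt+\sigma\,dW_t,\qquad X_0\sim\pi_0,\qquad 0\le t\le T. \tag{1}$$

Here $\sigma$ is a constant matrix, possibly degenerate. We write $\pi_t$ for the law of $X_t$ and for its density, and put $a=\sigma\sigma^T$. Noise is removed by the *reverse SDE*

$$dY_t=b(Y_t,t)\,dt+\sigma\,dB_t,\qquad b(x,t)=-\beta(x)+a\nabla\log\pi_{T-t}(x). \tag{2}$$

An implementation commits two errors. It draws $Y_0$ from a prior $\mu_{\rm prior}$ instead of $\pi_T$, and it uses a learned function $s(x,t)$ instead of $\nabla\log\pi_{T-t}(x)$. With both errors, the sampler starts in $\mu_{\rm prior}$ and solves

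$$d\tilde Y_t=b(\tilde Y_t,t)\,dt+\sigma\big(u(\tilde Y_t,t)\,dt+d\tilde B_t\big),\qquad u(x,t)=\sigma^T\big(s(x,t)-\nabla\log\pi_{T-t}(x)\big). \tag{3}$$

Equations (2) and (3) are posed on $[0,T)$, because $b$ may blow up at time $T$. Theorems 1 and 2 of Pidstrigach (2022) ask whether their solutions have limits at $T$, and compare the laws of these limits with $\pi_0$.

Later works allow larger errors for particular targets, using Lyapunov functions. Liao (2026) treats finite targets with Ornstein–Uhlenbeck noising. Alieva et al. (2026) prove convergence to a compact $C^2$ manifold with Brownian noising. Neither covers general $\pi_0$ and $\beta$, and in that generality we know of no proof besides the original one.

Our proof rests on one observation. The reversed forward process $X^R_t=X_{T-t}$ and the two samplers are values of the same deterministic map:

$$X^R=\Phi(X_T,M),\qquad Y=\Phi(Y_0,\sigma B),\qquad \tilde Y=\Phi\Big(\tilde Y_0,\ \sigma\tilde B+\sigma\!\int_0^\cdot u(\tilde Y_t,t)\,dt\Big),$$

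where $M$ has the law of $\sigma B$ and is independent of $X_T$. The first path converges to $X_0\sim\pi_0$. So it is enough to compare the null sets of the three inputs, and the singular drift never has to be estimated.

**Main result.** *Let Assumption 1 below hold and let $\mu_{\rm prior}\ll\pi_T$. If the energy $\int_0^T\|u\|^2dt$ is almost surely finite along $\tilde Y$, then $\tilde Y_T$ exists and its law is absolutely continuous with respect to $\pi_0$. If the energy is also finite along $Y$, and $\mu_{\rm prior}$ is equivalent to $\pi_T$, then the law of $\tilde Y_T$ is equivalent to $\pi_0$. In particular, the two have the same support.*

For an empirical target we recover the memorization criterion of Pidstrigach (2022, Corollary 1), together with a statement about individual runs.

**Corollary 1.** *In the setting of Theorem 2, let $\pi_0$ be the empirical measure of a training set. Almost every run of (3) with finite energy converges to a training example. Almost all runs have finite energy if the score error is bounded, or more generally if*

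$$\mathbb E\exp\Big(\frac12\int_0^T\|u(X_{T-t},t)\|^2\,dt\Big)<\infty .$$

The table shows what the map replaces.

| Step | Original proof | This proof |
|---|---|---|
| Time reversal | Quoted from Haussmann and Pardoux (1986) | Proved by one integration by parts |
| Wrong prior | Reweight the path law, show it is still Markov (Léonard, 2011), verify its martingale problem, apply uniqueness in law | Change one factor of a product measure |
| Wrong score | Build Girsanov measures before $T$, extend them by a separate lemma, apply uniqueness in law for (3) | Shift the input of the same map |
| Bounded error | Represent the weights by a time-changed Brownian motion | A bounded error has finite energy |

The individual tools are classical. Writing a solution as a function of its starting point and noise goes back to Itô and to Yamada and Watanabe (1971). Mikulincer and Shenfeld (2024) use such a map to transport Wiener measure to a target. Stopping a drift when its energy reaches a fixed level is the method of Liptser and Shiryaev (2001, Chapter 7), and our identity (7) is a form of their absolute continuity criteria. Chen et al. (2023) and Giapitzakis et al. (2026, Lemma G.12) apply this stopping to SGMs. Our contribution is the reduction of both theorems to one map, and the correction in Section 4.

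Section 2 introduces the map, and Section 3 states the two theorems. Section 4 shows that the correction cannot be avoided. The textbook facts we use are stated in Appendix A, and all proofs are in Appendix B.

## 2 The reverse SDE as a deterministic map

**Assumption 1.**

1. $\beta$ is globally Lipschitz.
2. For $t>0$, $X_t$ has a positive density $\pi_t\in C^1$, and $\int_S^T\int_{\|x\|\le N}\|\nabla\pi_t(x)\|\,dx\,dt<\infty$ for all $S\in(0,T)$ and $N>0$.
3. For every $S\in(0,T)$, the score $\nabla\log\pi_t$ is Lipschitz on each ball, uniformly in $t\in[S,T]$.

These conditions follow from Assumption 1 of Pidstrigach (2022). That assumption asks for square integrability in the second item, and positivity is implicit in its use of $\nabla\log\pi_t$. As shown there, it holds for Brownian, Ornstein–Uhlenbeck and critically damped Langevin noising of bounded data.

Let $\mathcal C=C([0,T),\mathbb R^d)$, with the topology of locally uniform convergence, and let $\gamma$ be the law of $\sigma B$ on $\mathcal C$. For an *input* $(x,w)\in\mathbb R^d\times\mathcal C$, consider the deterministic equation

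$$y_t=x+\int_0^t b(y_r,r)\,dr+w_t . \tag{4}$$

**Lemma 1.** *Let $b$ be any Borel drift that is Lipschitz in $x$ on each ball, uniformly in $t\le S$, for every $S<T$. Then (4) has at most one continuous solution on each $[0,S]$. There is a Borel map $\Phi:\mathbb R^d\times\mathcal C\to\mathcal C$ such that $\Phi(x,w)$ is the solution on $[0,T)$ whenever one exists. The value of that solution at time $t$ is a Borel function of $x$ and $w|_{[0,t]}$.*

Under Assumption 1, the lemma applies to the drift in (2). The next lemma identifies the input that produces $X^R$.

**Lemma 2.** *Under Assumption 1, $X^R$ solves (4) with an input $(X_T,M)$ of law $\pi_T\otimes\gamma$.*

This is the additive-noise case of the time reversal formula of Anderson (1982) and Haussmann and Pardoux (1986). We keep the latter's idea of testing against the backward Kolmogorov equation. Since $\sigma$ is constant, mollifying $\beta$ replaces their analysis of weak solutions of the Kolmogorov equations.

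## 3 Effects of the approximations

A solution of (2) or (3) means a continuous adapted process on $[0,T)$ with initial law $\mu_{\rm prior}$. It may live on any filtered probability space that carries its Brownian motion.

### 3.1 Error in the initial condition

**Theorem 1.** *Let Assumption 1 hold and let $\mu_{\rm prior}\ll\pi_T$. Then (2) has a solution, and every solution $Y$ has the following properties.*

*(i) The limit $Y_T=\lim_{t\to T}Y_t$ exists almost surely. Its law $\mu_{\rm sample}$ satisfies $\mu_{\rm sample}\ll\pi_0$. If $\mu_{\rm prior}$ is equivalent to $\pi_T$, then $\mu_{\rm sample}$ is equivalent to $\pi_0$.*

*(ii) Every $f$-divergence satisfies*

$$D_f(\mu_{\rm sample}\,|\,\pi_0)\le D_f(\mu_{\rm prior}\,|\,\pi_T),\qquad D_f(\pi_0\,|\,\mu_{\rm sample})\le D_f(\pi_T\,|\,\mu_{\rm prior}).$$

This is Theorem 1 of Pidstrigach (2022), with existence added.

### 3.2 Error in the drift

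The *energy* of the error along a path $y\in\mathcal C$ is

$$A_t(y)=\int_0^t\|u(y_r,r)\|^2\,dr,\qquad t\le T.$$

We require only that $s$ be Borel and that $A_t(y)<\infty$ for all $y\in\mathcal C$ and $t<T$. This is automatic for a bounded error. It also holds under the original hypotheses: there $u$ is locally Lipschitz, so finiteness along one path, which is needed to define the weights, gives finiteness along all paths.

The Girsanov weights are

$$Z_t=\exp\Big(\int_0^t u(Y_r,r)\cdot dB_r-\frac12A_t(Y)\Big),\qquad t<T. \tag{5}$$

They converge almost surely to a limit $Z_T$, which is positive exactly when $A_T(Y)<\infty$ (Appendix A.2).

**Assumption 2.** $(Z_t)_{t<T}$ is a uniformly integrable martingale.

This is Assumption 2 of Pidstrigach (2022) in the form used in that paper's appendix and proof, where the error is evaluated along $Y$. Its main text prints $\tilde Y$ in place of $Y$. Section 4 shows that the printed version does not even guarantee a limit at time $T$.

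As in the original proof, the hypotheses of Theorem 1 stay in force, since they define $Y_T$.

**Theorem 2.** *Let the hypotheses of Theorem 1 hold, and let $\tilde Y$ solve (3).*

*(i) Assumption 2 holds if and only if $A_T(\tilde Y)<\infty$ almost surely. In that case $\tilde Y_T=\lim_{t\to T}\tilde Y_t$ exists almost surely, and its law has density $y\mapsto\mathbb E[Z_T\mid Y_T=y]$ with respect to the law of $Y_T$.*

*(ii) Under Assumption 2, the laws of $\tilde Y_T$ and $Y_T$ are equivalent if and only if $\mathbb E[Z_T\mid Y_T]>0$ almost surely. It suffices that $A_T(Y)<\infty$ almost surely.*

*(iii) Each of the following implies both Assumption 2 and the equivalence:*

$$\text{(a) } u\text{ is bounded};\qquad \text{(b) } \mathbb E\,e^{A_T(\tilde Y)/2}<\infty;\qquad \text{(c) } \mathbb E\,e^{A_T(X^R)/2}<\infty .$$

Conditions (a)–(c) are the boundedness condition and the two Novikov conditions of the original paper. Theorems 1 and 2 together give the main result.

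## 4 Failure of equivalence under uniform integrability

The original Theorem 2 asserts equivalence under Assumption 2 alone. Its proof establishes absolute continuity and then concludes equivalence, but the density $Z_T$ can vanish. Two training points already give a counterexample.

**Lemma 3.** *Let $d=T=\sigma=1$, $\beta=0$, $\pi_0=\frac12(\delta_{-1}+\delta_1)$ and $\mu_{\rm prior}=\pi_1$, so that $Y_1\sim\pi_0$. Each of the following occurs for a smooth $s$ that is globally Lipschitz in $x$, uniformly in $t\le S$, for every $S<1$.*

*(i) Assumption 2 holds and $\tilde Y_1=1$ almost surely.*

*(ii) The weights (5), with $(\tilde Y,\tilde B)$ in place of $(Y,B)$, form a uniformly integrable martingale, and with positive probability $\tilde Y_t$ has no limit as $t\to1$.*

The unconditional equivalence claim is therefore false under either reading of the assumption. Theorem 2(ii) gives the exact condition that must be added. Lemma 3 plays no part in the proofs of the theorems.

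## 5 Conclusion

The reversed forward process, the exact sampler and the learned sampler are images of three inputs under one map. Manifold detection and memorization follow by comparing the laws of those inputs.

The argument uses additive noise, which is the setting in which the original theorems are stated. We have not treated the extension to state-dependent noise indicated in Appendix D of Pidstrigach (2022).

## A Stochastic prerequisites

Besides Itô's formula, Grönwall's inequality and the Markov property of (1), we use the following facts. We write $\mathbb E[V;G]$ for $\mathbb E[V1_G]$.

### A.1 Girsanov theorem

For a Brownian motion $B$ and a progressively measurable process $h$, put

$$\mathcal E(h,B)=\exp\Big(\int_0^Th_t\cdot dB_t-\frac12\int_0^T\|h_t\|^2dt\Big).$$

Suppose that $\mathbb E\exp(\frac12\int_0^T\|h_t\|^2dt)<\infty$. Then $\mathbb E[\mathcal E(\pm h,B)\mid\mathcal F_0]=1$. The probability measure $\mathbb Q=\mathcal E(-h,B)\,\mathbb P$ is equivalent to $\mathbb P$ and agrees with it on $\mathcal F_0$. Under $\mathbb Q$, the process $B'=B+\int_0^\cdot h_t\,dt$ is a Brownian motion in the same filtration, and $d\mathbb P/d\mathbb Q=\mathcal E(h,B')$. See Karatzas and Shreve (1991, Section 3.5).

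An Itô integral is a limit in probability of sums formed from the integrand and the integrator. Hence an equality in law between pairs $(h,B)$ extends to $\mathcal E(h,B)$, and an absolutely continuous change of measure leaves the integral unchanged.

### A.2 Limit of the weights

The process $Z$ in (5) is a nonnegative local martingale, hence a supermartingale. It therefore has an almost sure limit $Z_T$, and it is a uniformly integrable martingale if and only if $\mathbb EZ_T=1$.

On $\{A_T(Y)<\infty\}$ the stochastic integral converges, so $Z_T>0$. On the complement $Z_T=0$, because $Z_t=(Z'_t)^2e^{-A_t(Y)/4}$, where $Z'$ is the convergent process (5) formed with $u/2$.

### A.3 Backward equation

Let $\beta$ be smooth, with bounded derivatives of all positive orders, and let $g\in C_c^\infty$. Write $X^x$ for the solution of (1) started at $x$. Then $v(x,t)=\mathbb E\,g(X^x_{t_1-t})$ is of class $C^{2,1}$ for $t\le t_1$, and

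$$\partial_tv+\mathcal Lv=0,\qquad\text{where }\ \mathcal L=\beta\cdot\nabla+\tfrac12\operatorname{tr}(a\nabla^2).$$

See Friedman (1975, Chapter 5).

### A.4 Lévy's characterization

A continuous local martingale $M$ with $M_0=0$ and $\langle M^i,M^j\rangle_t=a_{ij}t$ has law $\gamma$ and is independent of $\mathcal F_0$. The usual proof (Karatzas and Shreve, 1991, Theorem 3.3.16) covers degenerate $a$: the process $\exp(i\xi\cdot M_t+\frac t2\,\xi\cdot a\xi)$ is a bounded local martingale, which determines the conditional law of each increment.

## B Proofs

### B.1 Proofs of the theorems

#### B.1.1 Theorem 1

*Proof.* Let $\rho=d\mu_{\rm prior}/d\pi_T$. The input $(Y_0,\sigma B)$ has law $\mu_{\rm prior}\otimes\gamma$, which has density $\rho(x)$ with respect to $\pi_T\otimes\gamma$. By Lemma 2, equation (4) is therefore almost surely solvable for this input. By Lemma 1, $Y=\Phi(Y_0,\sigma B)$ is adapted and is the only solution. Since $X^R=\Phi(X_T,M)$, every Borel set $E\subset\mathcal C$ satisfies

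$$\mathbb P(Y\in E)=\mathbb E[\rho(X_T);\,X^R\in E]. \tag{6}$$

Now $X^R_t\to X_0$ as $t\to T$. So $Y_T$ exists almost surely, and its law has a density with respect to $\pi_0$, given by

$$\frac{d\mu_{\rm sample}}{d\pi_0}(X_0)=\mathbb E[\rho(X_T)\mid X_0].$$

If $\rho(X_T)>0$ almost surely, the same is true of this density. This proves (i).

By Jensen's inequality,

$$D_f(\mu_{\rm sample}\,|\,\pi_0)=\mathbb E f\big(\mathbb E[\rho(X_T)\mid X_0]\big)\le\mathbb Ef(\rho(X_T))=D_f(\mu_{\rm prior}\,|\,\pi_T).$$

Replacing $f$ by the convex function $xf(1/x)$, extended to $0$ by its limit, exchanges the arguments of the divergence. This gives the second inequality in (ii). ∎

#### B.1.2 Theorem 2

*Proof.* We show that every Borel set $E\subset\mathcal C$ satisfies

$$\mathbb P\big(\tilde Y\in E,\ A_T(\tilde Y)<\infty\big)=\mathbb E[Z_T;\,Y\in E]. \tag{7}$$

Fix $n$ and switch the error off at energy $n$, by setting $u^n_t(y)=u(y_t,t)1_{\{A_t(y)<n\}}$. Then $\int_0^T\|u^n_t\|^2dt\le n$. Apply A.1 to $\tilde B$ with $h=u^n(\tilde Y)$ to obtain $\mathbb Q$ and $B'$, and put $Y'=\Phi(\tilde Y_0,\sigma B')$.

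Under $\mathbb Q$, the pair $(Y',B')$ has the law of $(Y,B)$. In particular, $Y'$ solves (4) with input $(\tilde Y_0,\sigma B')$. So does $\tilde Y$ until its energy reaches $n$, and by Lemma 1 the two paths agree until then. Hence $h=u^n(Y')$, the events $\{A_T(\tilde Y)<n\}$ and $\{A_T(Y')<n\}$ coincide, and $\tilde Y=Y'$ on them. It follows that

$$\begin{aligned}\mathbb P\big(\tilde Y\in E,\ A_T(\tilde Y)<n\big)&=\mathbb E_{\mathbb Q}\big[\mathcal E(u^n(Y'),B');\ Y'\in E,\ A_T(Y')<n\big]\\&=\mathbb E\big[Z_T;\ Y\in E,\ A_T(Y)<n\big],\end{aligned}$$

since $\mathcal E(u^n(Y),B)=Z_T$ on $\{A_T(Y)<n\}$. Letting $n\to\infty$ gives (7), because $Z_T=0$ on $\{A_T(Y)=\infty\}$.

*(i) and (ii).* Taking $E=\mathcal C$ gives $\mathbb P(A_T(\tilde Y)<\infty)=\mathbb EZ_T$. By A.2, this proves the first assertion of (i). When both sides equal $1$, identity (7) reads $\mathbb P(\tilde Y\in E)=\mathbb E[Z_T;Y\in E]$. Since $Y$ converges almost surely, so does $\tilde Y$, and its limit has the stated density. Part (ii) follows, because $Z_T>0$ on $\{A_T(Y)<\infty\}$.

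*(iii).* Under (a), every path has finite energy.

Under (b), $A_T(\tilde Y)<\infty$ almost surely, and A.1 applies directly with $h_t=u(\tilde Y_t,t)$. Thus $\tilde Y=\Phi(\tilde Y_0,\sigma B')$ has the law of $Y$ under a measure equivalent to $\mathbb P$. So $A_T(Y)<\infty$ almost surely as well.

Under (c), identity (6) gives $A_T(Y)<\infty$ almost surely. If the prior is $\pi_T$, then $Y$ has the law of $X^R$, and A.1 gives $\mathbb E[Z_T\mid Y_0]=1$. Passing to $\mu_{\rm prior}$ multiplies the law of $(Y,B)$ by $\rho(Y_0)$. Hence $\mathbb EZ_T=\int\rho\,d\pi_T=1$, which is Assumption 2. ∎

The proof compares $\tilde Y$ with a solution of the exact equation driven by shifted noise. This is why it needs no uniqueness theorem for (3).

#### B.1.3 Corollary 1

*Proof.* In (7), let $E$ be the set of paths that do not converge to a training example. The right side vanishes by Theorem 1, which proves the first claim. The second follows from parts (iii) and (i) of Theorem 2. ∎

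### B.2 Proofs of the lemmas

*Proof of Lemma 1.* Two continuous solutions on $[0,S]$ stay in a common ball, so they agree by Grönwall's inequality.

To construct $\Phi$, we may assume that some input has a solution on $[0,T)$. Comparing $b(0,t)$ with the drift along that solution shows that $b(0,\cdot)$ is integrable on each $[0,S]$. Replace $b(x,t)$ by $b(P_nx,t)$, where $P_n$ is the projection onto the closed ball of radius $n$. This drift is globally Lipschitz in $x$, uniformly on each $[0,S]$. Picard iteration gives a solution $\Phi_n(x,w)$ that is continuous in the input, and whose value at $t$ depends only on $x$ and $w|_{[0,t]}$.

If $y$ solves (4), then $\Phi_n(x,w)=y$ on $[0,S]$ as soon as $n\ge\max_{t\le S}\|y_t\|$. Set $\Phi=\lim_n\Phi_n$ where this limit exists in $\mathcal C$, and $\Phi=0$ elsewhere. ∎

*Proof of Lemma 2.* Put $\mathcal L^R_t=(-\beta+a\nabla\log\pi_t)\cdot\nabla+\frac12\operatorname{tr}(a\nabla^2)$. For $\varphi\in C_c^\infty$, the product rule gives

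$$\pi_t\,(\mathcal L\varphi+\mathcal L^R_t\varphi)=\operatorname{div}(\pi_t\,a\nabla\varphi). \tag{8}$$

Fix $0<t_0<t_1\le T$ and $g\in C_c^\infty$, and let $v(x,t)=\mathbb E\,g(X^x_{t_1-t})$. Suppose first that $\beta$ is as in A.3. Itô's formula, followed by an integration by parts using (8), gives

$$\begin{aligned}\mathbb E\big[(v\varphi)(X_{t_1},t_1)-(v\varphi)(X_{t_0},t_0)\big]&=\int_{t_0}^{t_1}\!\!\int\big(v\,\mathcal L\varphi+\nabla v\cdot a\nabla\varphi\big)\pi_t\,dx\,dt\\&=-\int_{t_0}^{t_1}\!\!\int v\,(\mathcal L^R_t\varphi)\,\pi_t\,dx\,dt .\end{aligned}\tag{9}$$

Here $(\mathcal L^R_t\varphi)\pi_t$ is integrable by the second item of Assumption 1.

For Lipschitz $\beta$, define $v^\varepsilon$ from a mollification $\beta^\varepsilon$, leaving $X$ and $\pi_t$ unchanged. The drift $\beta^\varepsilon$ obeys the same Lipschitz bound, and $\|\beta-\beta^\varepsilon\|_\infty=O(\varepsilon)$. By Grönwall's inequality, $\nabla v^\varepsilon$ is bounded uniformly in $\varepsilon$, and $v^\varepsilon\to v$ uniformly. Computation (9) for $v^\varepsilon$ has one extra term,

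$$\int_{t_0}^{t_1}\mathbb E\big[\big(\varphi\,(\beta-\beta^\varepsilon)\cdot\nabla v^\varepsilon\big)(X_t,t)\big]\,dt=O(\varepsilon).$$

Letting $\varepsilon\to0$ shows that the first and last expressions in (9) are still equal.

Since $v(X_t,t)=\mathbb E[g(X_{t_1})\mid X_t]$, this equality says that $\mathbb E[g(X_{t_1})\Delta]=0$, where

$$\Delta=\varphi(X_{t_0})-\varphi(X_{t_1})-\int_{t_0}^{t_1}\mathcal L^R_t\varphi(X_t)\,dt .$$

As $g$ is arbitrary, $\mathbb E[\Delta\mid X_{t_1}]=0$. Past and future are independent given $X_{t_1}$, so also $\mathbb E[\Delta\mid X_t,\ t\ge t_1]=0$. In other words, $\varphi(X^R_t)-\int_0^t\mathcal L^R_{T-r}\varphi(X^R_r)\,dr$ is a martingale on $[0,T)$ in the filtration of $X^R$.

Take $\varphi$ equal to a coordinate function on larger and larger balls, and stop when $X^R$ leaves the ball. This shows that

$$M_t=X^R_t-X_T-\int_0^tb(X^R_r,r)\,dr$$

is well defined and is a continuous local martingale. It differs from $\sigma(W_{T-t}-W_T)$ by a continuous process of locally finite variation, so its quadratic covariation is $at$. By A.4, $M$ has law $\gamma$ and is independent of $X^R_0=X_T$. ∎

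This completes the proofs of the theorems. It remains to verify the counterexamples.

*Proof of Lemma 3.* Write $\tau=1-t$. The true score is $\nabla\log\pi_\tau(x)=(\tanh(x/\tau)-x)/\tau$, and Assumption 1 holds. For a smooth function $\lambda:[0,1)\to[0,1]$, consider the error

$$u^\lambda(x,t)=\lambda(t)\,\frac{1-\tanh(x/\tau)}{\tau},\qquad 0\le u^\lambda(x,t)\le\frac2\tau\,e^{-2x/\tau}.$$

The resulting $s$ has the stated regularity, so (3) has a solution $Y^\lambda$. The upper bound shows that the energy is finite along every path with $\liminf_{t\to1}y_t>0$. Variation of constants gives

$$Y^\lambda_t=\tau Y^\lambda_0+R_t+\tau\int_0^t\frac{m_r}{(1-r)^2}\,dr,\qquad m_t=\lambda(t)+(1-\lambda(t))\tanh(Y^\lambda_t/\tau). \tag{10}$$

Here $R_t=\tau\int_0^t(1-r)^{-1}d\tilde B_r$ is a standard Brownian bridge independent of $Y^\lambda_0$. Note that $\tau\int_0^t(1-r)^{-2}dr=t$.

*(i)* Take $\lambda=1$. Then $m=1$ and $Y^\lambda_t\to1$. The energy is finite, so Assumption 2 holds by Theorem 2(i).

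*(ii)* Take $\lambda(t)=\frac38+\frac1{40}\sin\log\tau\in[0.35,0.4]$ and $\tilde Y=Y^\lambda$. The only property of $b$ used to prove (7) was the hypothesis of Lemma 1. We may therefore apply (7) with base drift $b+u^\lambda$ and error $u^\lambda$. The weights are then those in the statement, and the perturbed process is $Y^{2\lambda}$. For that process $m_t\ge4\lambda(t)-1\ge0.4$, so (10) gives $\liminf_{t\to1}Y^{2\lambda}_t\ge0.4$. The energy along it is finite, so the weights form a uniformly integrable martingale.

The event $\{Y^\lambda_0<-3,\ \max_tR_t<\frac1{10}\}$ has positive probability. On it, as long as $Y^\lambda_r\le-2(1-r)$ for all $r\le t$, we have $m_r\le0.4-0.6\tanh2<-\frac16$. Then (10) gives

$$Y^\lambda_t\le-3\tau+\frac1{10}-\frac t6\le-2\tau-\frac1{15}.$$

By continuity, this bound persists for all $t<1$. Hence $\tanh(Y^\lambda_t/\tau)\to-1$, and $m_t=-\frac14+\frac1{20}\sin\log\tau+o(1)$. Integrating in (10) yields

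$$Y^\lambda_t=-\frac14+\frac1{40}\big(\sin\log\tau+\cos\log\tau\big)+o(1),$$

which has no limit as $t\to1$. ∎
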